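\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\tq}{\tilde q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{\bf Efficient Generalized Method of Moments Estimation From a Single Quantile Regression Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study parameters defined by estimating equations when a response is missing at random and $d$ covariates are always observed. We construct a quantile regression imputation that fills in one value for each missing response, without knowing the equations that will later be used. If the conditional quantile functions have H\"older smoothness $s>d/2$ in the covariates, the generalized method of moments applied to the completed data attains the semiparametric efficiency bound for estimating functions with a Lipschitz derivative in the response. The dimension and the covariate distribution are arbitrary, $s$ is unknown, the response probability need not be continuous, and the response need not have a conditional density. A consistent variance estimator is given. A minimax lower bound shows that the threshold $d/2$ cannot be lowered.
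\end{abstract}

\noindent{\it Key Words}: generalized method of moments, quantile regression, semiparametric efficiency, single imputation.

\section{Introduction}
A file with missing responses is often completed once and then handed to many analysts. The imputer does not know which parameters they will estimate. One would like each analyst to do as well with the completed file as with the best method designed for his or her own parameter. This paper gives an imputation with that property, under the smallest possible smoothness index for the conditional quantiles.

Two lines of work address general estimating equations. Wang and Chen (2009) draw donors with kernel probabilities. Their efficiency result needs the number of draws to diverge. With four or more covariates it also needs higher order kernels, whose weights can be negative. Chen and Yu (2014, 2016) introduced semiparametric quantile regression imputation (SQRI), which evaluates a penalized spline estimate of the conditional quantile $q_\tau(x)$ at $J$ uniform levels $\tau$. Berg and Yu (2019) extended it to complex surveys. The main theorem of Chen and Yu (2014) asserts consistency and asymptotic normality of the resulting generalized method of moments (GMM) estimator. It is stated for one covariate, a quantile function with $p+1$ derivatives ($p$ being the spline degree), a conditional density, an estimating function with a bounded second derivative in the response, and $J\to\infty$.

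We keep their two structural assumptions, namely that $q_\tau(x)$ is smooth in $x$ and that the estimating function is smooth in $y$. We change the way the level $\tau$ is drawn. Its uniform density is perturbed, unit by unit, so as to cancel the bias of a pilot quantile fit. We call this recalibrated quantile regression imputation (RQRI). The resulting theorem is stronger in four respects. First, it holds in every dimension $d$ as soon as $q_\tau\in C^s$ for some unknown $s>d/2$; for one covariate, $s>1/2$ is enough. Second, it holds with $J=1$. Third, the weighted estimator attains the semiparametric efficiency bound. Fourth, neither the covariates nor the response need have a density, and the response probability only has to be bounded away from zero. In the level $\tau$ we assume H\"older continuity of some positive order, and a tail bound that corresponds to slightly more than four moments.

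Efficient estimation under weak smoothness has been studied before, and our result differs from the closest work as follows. (i) As to the target, the sharpest available results concern a functional chosen in advance. For a mean, Liu et al.\ (2017) obtain efficiency when the H\"older indices of the regression and of the inverse response probability sum to more than $d/2$. Hirshberg and Wager (2021) need no smoothness of the response probability, given a Donsker class that contains the regression error. Han and Ding (2026) treat least squares sieve imputation under a product condition on approximation errors. (ii) As to the output, these methods return an estimate or imputed conditional means, and must be rerun for a new nonlinear estimating function. RQRI returns one ordinary data set, in the spirit of the plug-in property of Bickel and Ritov (2003). (iii) As to the assumptions, the regression of the estimating function on the covariates need not even be continuous in our model, so H\"older conditions on that regression are unavailable. On the other hand, we do not trade smoothness of the response probability against smoothness of the quantiles. To our knowledge, no earlier imputation is known to be efficient for general estimating equations throughout the range $s>d/2$.

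Section 2 defines RQRI and presents the large sample theory. Section 3 shows that the smoothness threshold is sharp. The assumptions and all proofs are in the Appendix. The contribution is theoretical: the pilot fit is defined by a feasibility problem, for which we do not claim a fast algorithm.

\section{Proposed GMM Estimator Based On Recalibrated Quantile Regression Imputation (RQRI)}
Section 2.1 describes the imputation. Sections 2.2 and 2.3 treat the unweighted and the weighted GMM estimators.

\subsection{RQRI using multiscale sign tests}
Let $(x_i,y_i,\delta_i)$, $i=1,\dots,n$, be i.i.d.\ copies of $(X,Y,\delta)$, with $X\in[0,1]^d$ and $Y$ real. We observe $y_i$ only when $\delta_i=1$, and we assume $P(\delta=1|X=x,Y=y)=p(x)$. The parameter $\theta_0$ is the unique zero of $G(\theta)=E\,g(Y,X;\theta)$, and $q_\tau(x)$ is the conditional $\tau$-quantile of $Y$ given $X=x$.

Write $\bar\tau=\min(\tau,1-\tau)$ and $\ell=\log_2n$. Throughout, $n$ exceeds a constant depending on $d$, and a \emph{polynomial} has degree at most $\lfloor d/2\rfloor$. The letter $Q$ denotes a dyadic subcube of $[0,1]^d$, with side $h_Q$. Define the norm
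$$
\|f\|_s=\max\Big\{\sup_x|f(x)|,\ \sup_Q\,h_Q^{-s}\inf_{P\text{ polynomial}}\ \sup_{x\in Q}|f(x)-P(x)|\Big\}.
$$
For an integer $k\ge4$ put $\eta=1/k$ and $s=d/2+\eta$. Let $\cQ_k$ be the set of functions $r_\tau(x)$ that are nondecreasing in $\tau\in(0,1)$ and satisfy
\be\label{class}
\|r_\tau\|_s\le k\,\bar\tau^{-1/4+\eta},\qquad
|r_\tau(x)-r_v(x)|\le k\min(\bar\tau,\bar v)^{-1/4}|\tau-v|^\eta .
\ee
These classes increase with $k$, and condition 1 in the Appendix places $q$ in one of them. The imputation has five steps.

\head{Step 1 (pilot fit).} Put each respondent in a pilot set $\cP$ independently with probability $1/\ell$. Let $\mathcal A$ be the collection of sets $Q\cap\{P>0\}$ with $P$ a polynomial, and let $N(A)=\#\{j\in\cP:x_j\in A\}$. Call $r$ \emph{admissible} if, for all $A\in\mathcal A$ and $\tau\in(0,1)$, both sums
\be\label{test}
\sum_{j\in\cP,\,x_j\in A}\big[1\{y_j<r_\tau(x_j)\}-\tau\big],\qquad
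\sum_{j\in\cP,\,x_j\in A}\big[\tau-1\{y_j\le r_\tau(x_j)\}\big]
\ee
are at most $\ell\sqrt{\bar\tau N(A)}+\ell^2$. Let $\tq$ be an admissible member of the first class $\cQ_k$ that has one, and $\tq=0$ if there is none. The admissible members of $\cQ_k$ form a compact set under locally uniform convergence, so the choice can be made measurably.

\head{Step 2 (bands of levels).} A \emph{band} is a dyadic interval $I=(a,b]$ with $0<a<b<1$ and $|I|\ge1/n$. Its parent $I'$ is the dyadic interval of length $2|I|$ containing it. If $I'$ is not a band, $I$ is a \emph{root}. The roots are $(u,2u]$ and $(1-2u,1-u]$ for $u=1/4,1/8,\dots$. Let $u_I$ be the length of the root containing $I$. Put $I^*=[a-|I|/2,b+|I|/2]$, let $\Omega_I(x)$ be the increment of $\tau\mapsto\tq_\tau(x)$ over $I^*$, and define
$$
\psi_I=\frac2{|I|}\big(1_{(b,\,b+|I|/2]}-1_{(a-|I|/2,\,a]}\big),\qquad
\omega_I(x)=\int\psi_I(\tau)\tq_\tau(x)\,d\tau .
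$$
Thus $\omega_I$ is the average of $\tq_{b+z}-\tq_{a-z}$ over $0<z<|I|/2$. By monotonicity,
\be\label{widths}
\tq_b-\tq_a\le\omega_I\le\Omega_I,\qquad
\tq_{b+|I|/4}-\tq_{a-|I|/4}\le2\omega_I,\qquad
\Omega_I\le2\omega_{I'}\ \ (I\text{ not a root}).
\ee

\head{Step 3 (groups of units).} This step is done separately for each band $I$. Put $M_I=\ell^6u_I/|I|^2$ and $N_I=\lceil\ell^2M_I\rceil$. Stratify the units $i\notin\cP$ with $\omega_I(x_i)>1/n$ by the value of $\lfloor\log_2\omega_I(x_i)\rfloor$ and, unless $I$ is a root, of $\lfloor\log_2\Omega_{I'}(x_i)\rfloor$. For each stratum, visit the cubes $Q$ in order of increasing side, from $h_0=2^{-\lceil2\ell\rceil}$ to $1$. Let $B_i$ be the vector of monomials of degree at most $\lfloor d/2\rfloor$ evaluated at $x_i$, after rescaling $Q$ to the unit cube. For a set $S$ of units let
$$H_S=\sum_{i\in S}B_iB_i^T+n^{-2}{\bf I}.$$
While $Q$ contains at least $N_I$ ungrouped units of the stratum, do the following. Let $S$ consist of the first $N_I$ of them. Delete from $S$, one at a time, the first unit with $B_i^TH_S^{-1}B_i>1/M_I$, until no such unit remains. The survivors form a \emph{group}, and the deleted units stay ungrouped.

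Each deletion multiplies $\det H_S$ by less than $1-1/M_I$, and $|\log\det H_S|=O(\ell)$ throughout. There are therefore $O(\ell M_I)$ deletions, and every group has between $N_I/2$ and $N_I$ members.

\head{Step 4 (recalibration).} Let $\sigma_I=\ell^{-4}n^{-1/2}u_I^{-3/4}$ for bands below $1/2$, and the negative of this for bands above $1/2$. For a respondent $j$ define the Stieltjes integral
$$
Z_{Ij}=\int_I\big[\tau-1\{y_j+\sigma_I<\tq_\tau(x_j)\}\big]\,d_\tau\tq_\tau(x_j).
$$
For $i,j$ in the same group $S$ put $w^I_{ij}=\delta_jB_i^T\hat H_S^{-1}B_j$, where $\hat H_S=\sum_{j\in S}\delta_jB_jB_j^T+n^{-2}{\bf I}$. For all other pairs put $w_{ij}^I=0$. For a nonrespondent $i$, let $T_{Ii}$ be $\sum_jw^I_{ij}Z_{Ij}$ truncated to $[-\rho_{Ii},\rho_{Ii}]$, where $\rho_{Ii}=|I|\omega_I(x_i)/\ell^2$. Define
\be\label{density}
\hat f_i(\tau)=1+\sum_IT_{Ii}\Big\{\frac{\psi_I(\tau)}{\omega_I(x_i)}-\frac{\psi_{I'}(\tau)}{\omega_{I'}(x_i)}\Big\}.
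\ee
Terms with $T_{Ii}=0$ are omitted, as is the second fraction when $I$ is a root. The functions $\psi_I$ integrate to zero, and those belonging to bands of one length have disjoint supports. With (\ref{widths}) this gives $|\hat f_i-1|\le6/\ell$. So $\hat f_i$ is always a probability density on $(0,1)$. Let $\hat F_i$ be its distribution function.

\head{Step 5 (one imputed value).} Divide $[0,1]^d$ into dyadic \emph{cells} of side $2^{-\lceil\log_2\ell\rceil}$. In a cell with $m$ nonrespondents, draw one uniform point from each interval $((j-1)/m,j/m)$ and assign these points $U_i^*$ to the nonrespondents in uniformly random order. All draws are independent. Impute
$$y_i^*=\hat q_i(U_i^*),\qquad\text{where }\ \hat q_i(v)=\tq_{\hat F_i^{-1}(v)}(x_i).$$
For respondents put $y_i^*=y_i$.

\medskip
The number $T_{Ii}$ estimates the error of the pilot over a band,
$$\Delta_I(x)=\int_I\{q_\tau(x)-\tq_\tau(x)\}\,d\tau,$$
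with little bias but much noise. If such noise were added to the imputed values, a nonlinear estimating function would turn it into bias. In (\ref{density}) it enters the \emph{law} of the imputed value linearly, so it averages out. Short bands can absorb less noise and therefore use larger groups. Their larger bias is harmless, because subtracting the parent's term makes their effect on a smooth function small.

Several ingredients come from earlier work. Multiscale sign tests for quantile curves appear in D\"umbgen and Johns (2004). Apart from centering and the shift $\sigma_I$, the variable $Z_{Ij}$ is the orthogonal pseudo-outcome for interquantile means (Barendse 2020; Olma 2021; Chetverikov et al.\ 2022). The deletion rule is the outlier removal of Dunagan and Vempala (2004). The fact that least squares weights implicitly estimate response odds is discussed by Han and Ding (2026). Step 5 is Latin hypercube sampling (McKay et al.\ 1979), and dependent draws were used to reduce imputation variance by Kalton and Kish (1984) and Chauvet et al.\ (2011).

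Our first lemma controls the pilot fit without any density assumption.

\head{Lemma 1:} Assume condition 1 in the Appendix. Fix $k$ with $q\in\cQ_k$ and put $s=d/2+1/k$. There are constants $C,c>0$ such that, with probability tending to one, $\tq\in\cQ_k$ and the following hold.

(i) For all $0<\tau<v<1$, all $Q$, and both $f=\tq_\tau-q_v$ and $f=q_\tau-\tq_v$,
$$\#\{i:\ x_i\in Q,\ f(x_i)>2\|f\|_sh_Q^s\}\le C\ell^3\,\frac{\bar\tau+v-\tau}{(v-\tau)^2}.$$

(ii) $n^{-1}\sum_{i=1}^n\int_0^1\{\tq_\tau(x_i)-q_\tau(x_i)\}^2d\tau\le Cn^{-1/2-c}$.

\subsection{Unweighted GMM estimator based on RQRI}
The analyst treats the completed data as a full sample and computes
$$G_n(\theta)=\frac1n\sum_{i=1}^ng(y_i^*,x_i;\theta),\qquad
\hat\theta_n=\arg\min_{\theta\in\Theta}G_n^T(\theta)G_n(\theta).$$
Let $\mathcal D(C_0)$ be the class of measurable functions $\phi(y,x)$ that are differentiable in $y$, with
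$$|\phi(0,x)|+|\dot\phi_y(0,x)|\le C_0,\qquad|\dot\phi_y(y,x)-\dot\phi_y(y',x)|\le C_0|y-y'|.$$
No continuity in $x$ is required. The next lemma is the central result.

\head{Lemma 2:} Assume condition 1 in the Appendix. For every $\phi\in\mathcal D(C_0)$, with $\mu(x)=E\{\phi(Y,X)|X=x\}$,
\be\label{linear}
\frac1n\sum_{i=1}^n\phi(y_i^*,x_i)=\frac1n\sum_{i=1}^n\Big[\mu(x_i)+\frac{\delta_i}{p(x_i)}\{\phi(y_i,x_i)-\mu(x_i)\}\Big]+o_p(n^{-1/2}).
\ee
Moreover, for fixed $k$, $p_0>0$ and $C_0$, the left side is $E\phi(Y,X)+O_p(n^{-1/2})$ with tail bounds that are uniform over $\phi\in\mathcal D(C_0)$ and over all laws with $q\in\cQ_k$ and $p\ge p_0$.

\medskip
To outline the proof, put $\hat\mu_i=\int\phi(\tq_\tau(x_i),x_i)\hat f_i(\tau)d\tau$. Then $n$ times the left side of (\ref{linear}) equals
\be\label{split}
\underbrace{\sum_i\{\delta_i\phi(y_i,x_i)+(1-\delta_i)\mu(x_i)\}}_{A_1}
+\underbrace{\sum_{\delta_i=0}\{\hat\mu_i-\mu(x_i)\}}_{A_2}
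+\underbrace{\sum_{\delta_i=0}\{\phi(y_i^*,x_i)-\hat\mu_i\}}_{A_3}.
\ee
We show that $A_2$ is asymptotically the sum of the respondents' residuals weighted by the odds $(1-p)/p$, and that Step 5 makes $A_3=o_p(\sqrt n)$.

Let $\mu_g(x)=E\{g(Y,X;\theta_0)|X=x\}$, $\Gamma=E\,\dot g_\theta(Y,X;\theta_0)$, and
$$\xi_i=\mu_g(x_i)+\frac{\delta_i\{g(y_i,x_i;\theta_0)-\mu_g(x_i)\}}{p(x_i)},$$
$$V_G=Var(\xi_i)=E\Big[\frac{Var\{g(Y,X;\theta_0)|X\}}{p(X)}+\mu_g(X)\mu_g^T(X)\Big].$$

\head{Theorem 1:} Under conditions 1 and 2 in the Appendix, as $n\to\infty$,

(i) $\hat\theta_n\to_p\theta_0$;

(ii) $\sqrt n(\hat\theta_n-\theta_0)\to_dN(0,\Sigma)$, where $\Sigma=(\Gamma^T\Gamma)^{-1}\Gamma^TV_G\Gamma(\Gamma^T\Gamma)^{-1}$.

\medskip\noindent\textit{Remark 1:} Condition 1 covers $Y=m(X)+\varsigma(X)\epsilon$ with $m,\varsigma\in C^s$, $s>d/2$, and $\epsilon$ independent of $X$. The scale $\varsigma\ge0$ may vanish. The error may be normal, uniform, Student $t$ with more than four degrees of freedom, or a censored normal with an atom. Gaps in the conditional support are excluded. Chen and Yu (2014) state no uniformity in $\tau$, so our assumptions on $\tau$ have no formal counterpart there. All four of their simulation models satisfy them.

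\medskip\noindent\textit{Remark 2:} In Chen and Yu (2014) all nonrespondents share the same $J$ levels. Even when $q$ is known, this leaves in general a Monte Carlo error of order $J^{-1/2}$, which is negligible only if $J/n\to\infty$. Their variance formula also differs from $V_G$, since it integrates against $E\{1-p(X)\}dF_X$ where the nonrespondents contribute $(1-p)\,dF_X$. We use none of their results.

\subsection{Weighted GMM estimator based on RQRI}
Consider a cell of Step 5 with at least $\sqrt n$ units and at least one respondent. For a unit $i$ in it, let $\hat p_i$ be the response rate of the cell, let $\bar g_i$ be the mean of $g(y_j,x_j;\hat\theta_n)$ over its respondents, and put
$$\hat\xi_i=\bar g_i+\delta_i\{g(y_i,x_i;\hat\theta_n)-\bar g_i\}/\hat p_i.$$
In all other cells put $\hat\xi_i=0$. Define
$$\hat V_G=\frac1n\sum_{i=1}^n\hat\xi_i\hat\xi_i^T,\qquad
\hat\theta_n^w=\arg\min_{\theta\in\Theta}G_n^T(\theta)\hat V_G^{-1}G_n(\theta).$$

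\head{Lemma 3:} Under conditions 1 and 2 in the Appendix, $\hat V_G\to_pV_G$.

\head{Theorem 2:} Under conditions 1 and 2 in the Appendix, as $n\to\infty$,

(i) $\hat\theta^w_n\to_p\theta_0$;

(ii) with $\Sigma_w=(\Gamma^TV_G^{-1}\Gamma)^{-1}$,
$$\sqrt n(\hat\theta_n^w-\theta_0)=-\Sigma_w\Gamma^TV_G^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1)\to_dN(0,\Sigma_w).$$

\noindent\textit{Remark 3:} The matrix $\Sigma_w$ is the semiparametric efficiency bound in the model defined by the moment conditions and missingness at random (Robins et al.\ 1994; Chen, Hong and Tarozzi 2008). The imputation does not involve $g$, so one completed data set attains this bound for every $g$ that satisfies condition 2, including overidentified systems.

\medskip
Let $\hat\Gamma=n^{-1}\sum_i\dot g_\theta(y_i^*,x_i;\hat\theta_n)$. Obtain $\hat\Sigma$ and $\hat\Sigma_w$ by substituting $(\hat\Gamma,\hat V_G)$ for $(\Gamma,V_G)$.

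\head{Corollary 1:} Under conditions 1 and 2 in the Appendix, both $\sqrt n\,\hat\Sigma^{-1/2}(\hat\theta_n-\theta_0)$ and $\sqrt n\,\hat\Sigma_w^{-1/2}(\hat\theta_n^w-\theta_0)$ converge in distribution to $N(0,{\bf I})$.

\section{Sharpness of the Smoothness Condition}
The threshold cannot be lowered, even for a mean with normal errors and even by methods that do not impute. Let $\mathcal M(s,L)$ be the set of laws for which $Y|X\sim N(m(X),1)$ with $\|m\|_{C^s}\le L$ and $|m|\le1$, the density of $X$ lies in $[3/4,5/4]$, and $p\ge2/5$. Here $q_\tau=m+\Phi^{-1}(\tau)$. The following is a Gaussian version of the lower bound of Robins et al.\ (2009). The construction is theirs, and we include a short proof for completeness.

\head{Proposition 1:} For $s>0$ there is $c=c(s,d)>0$ such that, for every $L\ge1$ and all large $n$,
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal M(s,L)}P\big(|\hat\theta-EY|\ge cL^{d/(2s+d)}n^{-2s/(2s+d)}\big)\ge1/4 .$$

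For $s>d/2$, the quantile functions of $\mathcal M(s,L)$ lie in a single $\cQ_k$, and Lemma 2 gives a uniform root-$n$ rate. For $s<d/2$, no estimator has that rate. For $s=d/2$, the lower bound is $c\sqrt{L/n}$ while $V_G\le7/2$. Hence no estimator has the efficient normal limit uniformly over $\mathcal M(d/2,L)$ when $L$ is large. We make no claim about efficiency at individual laws when $s=d/2$.

\section*{Appendix}
We use the following assumptions.

1. Assumptions on the data: (a) $p(x)\ge p_0>0$. (b) The function $q_\tau(x)$ is defined and nondecreasing in $\tau$ for every $x\in[0,1]^d$. For some $s_0>d/2$ and $0\le\alpha<1/4$, its H\"older norm satisfies $\|q_\tau\|_{C^{s_0}}\le C\bar\tau^{-\alpha}$. (c) For some $\eta_0>0$ and $\beta<\infty$, $|q_\tau(x)-q_v(x)|\le C\min(\bar\tau,\bar v)^{-\beta}|\tau-v|^{\eta_0}$.

2. Assumptions on the estimating function: (a) $\Theta$ is compact and convex, and the unique zero $\theta_0$ of $G$ is an interior point. (b) Each coordinate of $g(\cdot,\cdot;\theta_0)$ belongs to some $\mathcal D(C_0)$. (c) The derivative $\dot g_\theta$ exists, is measurable in $x$ and continuous in $(y,\theta)$, and satisfies $|\dot g_\theta|\le C(1+y^2)$. (d) $\Gamma$ has full column rank and $V_G$ is nonsingular.

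\medskip
For large $k$, Taylor's theorem and 1(b) give the first inequality in (\ref{class}) for $r=q$. The second follows from a weighted geometric mean of 1(c) and the bound $2C\min(\bar\tau,\bar v)^{-\alpha}$, with small weight on 1(c). Fix such a $k$, with its $\eta$ and $s$, and put
$$\kappa=\eta/(d+2s/\eta).$$
Note that $\kappa\le\eta\le1/4$ and $d/s\le2-\kappa$. We may write $y_i=q_{U_i}(x_i)$, where the $U_i$ are uniform and independent of the covariates, the $\delta_i$ and $\cP$.

Unless stated otherwise, constants $C,c$ in parts A and B depend only on $(d,k,p_0,C_0)$. We write $A\lesssim B$ for $A\le C\ell^CB$, and call a quantity \emph{negligible} if it is $\lesssim n^{-1/2-\kappa/2}$. The symbol $\Pn$ denotes the average over the $n$ units, and the argument $x_i$ is often suppressed.

A \emph{family} $\cI$ consists of all bands of one length $\lambda$ inside one root. There are $O(\ell^2)$ families, so negligible bounds may be summed over them. The smallest length is $\lambda_0\in[1/n,2/n)$. We write the arguments for a root $(u,2u]$. For the other roots apply the reflection $(y,\tau)\mapsto(-y,1-\tau)$, which changes the signs of $Z_{Ij}$ and $\Delta_I$.

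\subsection*{A: Proof of Lemma 1}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\textbf{(1) Part (i).} Condition on the covariates. The class $\mathcal A$ has finite VC dimension, so by Sauer's lemma it picks out at most $n^C$ subsets of the units. Chernoff's and Bernstein's inequalities show that, outside an event of probability $n^Ce^{-c\ell^2}$, for all $A$ and $\tau$,
\be\label{good}
N(A)\ge\frac{p_0}{2\ell}\#\{i:x_i\in A\}-\ell^2,\qquad
\Big|\sum_{j\in\cP,\,x_j\in A}(1\{U_j\le\tau\}-\tau)\Big|\le\ell\sqrt{\bar\tau N(A)}+\ell^2 .
\ee
For the second bound, use half the tolerance on the grid $\tau\in n^{-1}\mathbb Z$ and then monotonicity in $\tau$. From now on we work on the event (\ref{good}). Since
$$1\{y_j<q_\tau(x_j)\}\le1\{U_j\le\tau\}\le1\{y_j\le q_\tau(x_j)\},$$
the true $q$ is admissible. Hence $\tq\in\cQ_k$.

Let $f=r_\tau-r'_v$, where $(r,r')$ is $(\tq,q)$ or $(q,\tq)$. Choose a polynomial $P$ within $t=\|f\|_sh_Q^s$ of $f$ on $Q$, and put $A=Q\cap\{P>t\}$. Then $A$ contains $Q\cap\{f>2t\}$, and $f>0$ on $A$. So for $x_j\in A$, $y_j\le r'_v(x_j)$ implies $y_j<r_\tau(x_j)$. Both $r$ and $r'$ are admissible, and (\ref{test}) gives
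$$(v-\tau)N(A)\le\ell(\sqrt{\bar\tau}+\sqrt{\bar v})\sqrt{N(A)}+2\ell^2 .$$
Thus $N(A)\le C\ell^2(\bar\tau+v-\tau)/(v-\tau)^2$. The first bound in (\ref{good}) now proves (i).

\head{(2) Bounds within a family.} Fix a family $\cI$ and put $L=k(u/2)^{-1/4+\eta}\ge1$. For $r\in\{q,\tq\}$ and $\tau,v\in[u/2,7/8]$, (\ref{class}) gives
\be\label{local}
\|r_\tau\|_s\le L,\qquad|r_\tau-r_v|\le L(2|\tau-v|/u)^\eta .
\ee
Put $R_I=\Omega_{I'}$, or $R_I=2L$ if $I$ is a root. Apart from endpoints, the intervals $(I')^*$, $I\in\cI$, cover each level at most four times. Therefore
\be\label{R}
\Omega_I\le R_I\le CL(\lambda/u)^\eta,\qquad\|R_I\|_s\le2L,\qquad\sum_{I\in\cI}R_I\le8L .
\ee
Let $u/2\le\tau<v\le3u$, let $f$ be as in (i), and let $Q$ have side $h$. Increasing $v$ by $uh^{s/\eta}/2$ changes $f$ by at most $Lh^s$, by (\ref{local}). Applying (i) after this change yields
\be\label{count}
\#\{i:\ x_i\in Q,\ f(x_i)>5Lh^s\}\lesssim u/(v-\tau+uh^{s/\eta})^2 .
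\ee
The following lemma turns such counts into averages.

\head{Lemma A:} Let $0<\epsilon\le2u$ and $0\le z_{Ii}\le R_I(x_i)$ for $I\in\cI$. Suppose that for every $I\in\cI$ and every $Q$ of side $h\ge h_0$,
$$\#\{i:\ x_i\in Q,\ z_{Ii}>5Lh^s\}\lesssim u/(\epsilon+uh^{s/\eta})^2 .$$
Then $\epsilon\,\Pn\sum_{I\in\cI}R_Iz_I$ is negligible.

\medskip\noindent\textit{Proof.} The supremum of the absolute value of a polynomial on a cube is at most a constant times its Lebesgue average. Since $R_I\ge0$, (\ref{R}) gives
$$\sup_QR_I\le C\,\mathrm{avg}_QR_I+C_1Lh^s/2$$
for a constant $C_1\ge5$. If $z_{Ii}>C_1Lh^s$ for some $x_i\in Q$, it follows that $\sup_QR_I\le2C\,\mathrm{avg}_QR_I$. Also $\sum_I\mathrm{avg}_QR_I\le8L$. Summing over the $h^{-d}$ cubes of side $h$, or alternatively using $\sum_IR_I\le8L$, we get
$$\Pn\sum_IR_I1\{z_I>C_1Lh^s\}\lesssim L\min\Big\{1,\frac{uh^{-d}}{n(\epsilon+uh^{s/\eta})^2}\Big\}
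\le L\Big(\frac{uh^{-d}}{n\epsilon^2}\Big)^{1/2}\Big(\frac{h^{-d-2s/\eta}}{nu}\Big)^{\kappa}.$$
The last step uses $\min(1,t)\le t^{1/2+\kappa}$. By the choice of $\kappa$, the right side equals $\epsilon^{-1}h^{-s}Lu^{1/2-\kappa}n^{-1/2-\kappa}$. Since $z_{Ii}\le2L$,
$$z_{Ii}\le C_1Lh_0^s+2^sC_1L\sum_hh^s1\{z_{Ii}>C_1Lh^s\},$$
where the sum is over the $O(\ell)$ dyadic $h\in[h_0,1]$. As $h_0^s\le1/n$, the quantity in the lemma is $\lesssim uL^2/n+L^2u^{1/2-\kappa}n^{-1/2-\kappa}$. Finally $L^2u^{1/2-\kappa}\le Cu^{2\eta-\kappa}\le C$. \hfill$\Box$

\head{(3) Part (ii).} Put $D_\tau=|\tq_\tau-q_\tau|$. For $\tau\in I\in\cI$ and $\epsilon=\lambda/(4\ell^2)$, let
$$e_I(\tau)=(q_\tau-\tq_{\tau+\epsilon})_++(\tq_{\tau-\epsilon}-q_\tau)_+ .$$
At most one of the two terms is nonzero, and $e_I(\tau)\le D_\tau\le\Omega_I+e_I(\tau)$. Fix $t\in(0,\lambda]$ and let $a_I$ be the left endpoint of $I$. By (\ref{count}), Lemma A applies to $z_I=\min\{R_I,e_I(a_I+t)\}$. Integrating over $t$ shows that
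\be\label{emin}
\Pn\sum_{I\in\cI}\int_IR_I\min\{R_I,e_I(\tau)\}\,d\tau\quad\text{is negligible.}
\ee
Now fix $x$ and $\tau\in(u,2u]$. Let $I$ be the longest band containing $\tau$ with $\Omega_I\le D_\tau/2$, if there is one. Then $e_I(\tau)\ge D_\tau/2$. Also $R_I\ge D_\tau/2$, by maximality or, for a root, because $D_\tau\le2L$. Hence $D_\tau^2\le4R_I\min\{R_I,e_I(\tau)\}$, and (\ref{emin}) controls these levels. If there is no such band, then $D_\tau^2\le4L\Omega_I$ for the shortest band $I$ containing $\tau$. Such levels contribute at most $C\lambda_0L^2\le C\lambda_0^{1/2+2\eta}$ to $\int_u^{2u}D_\tau^2d\tau$. The levels with $\bar\tau\le\lambda_0$ contribute at most $C\lambda_0^{1/2+2\eta}$, by (\ref{class}). Therefore
\be\label{W2}
\Pn\int_0^1D_\tau^2\,d\tau\qquad\text{and}\qquad\Pn\sum_{I\in\cI}R_I\int_Ie_I(\tau)\,d\tau\qquad\text{are negligible.}
\ee
The second assertion follows from the first, (\ref{emin}), and $R_Ie_I\le R_I\min(R_I,e_I)+D_\tau^2$. This proves (ii). \hfill$\Box$

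\subsection*{B: Proof of Lemma 2}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

Let $\cF_0$ be generated by the covariates, $\cP$ and $(U_j)_{j\in\cP}$. Let $\cF$ be generated by $\cF_0$ and all the $\delta_i$. The event (\ref{good}), the pilot fit and the groups are $\cF_0$-measurable. Given $\cF_0$, the $\delta_i$ with $i\notin\cP$ are independent, with means
$$p_i'=p(x_i)(1-1/\ell)/\{1-p(x_i)/\ell\}\ge p_0/2 .$$
Given $\cF$, the $U_j$ with $j\notin\cP$ are independent and uniform. We write $w_{ij}$ for $w_{ij}^I$.

\head{(1) The weights.} We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) in the following form. Suppose independent positive semidefinite $m\times m$ matrices have norms at most $1/M$, and their means sum to a matrix $\succeq t{\bf I}$. Then their sum is $\succeq(t/2){\bf I}$ with probability at least $1-me^{-tM/8}$.

Apply this to the matrices $\delta_jH_S^{-1/2}B_jB_j^TH_S^{-1/2}$, $j\in S$, together with $n^{-2}H_S^{-1}$ cut into $\lceil M_I\rceil$ equal pieces. There are at most $2n^2$ groups and $M_I\ge\ell^6$. So, with probability tending to one, $\hat H_S\succeq(p_0/4)H_S$ for all groups. We work on this $\cF$-measurable event as well. Within each group, the leverage bound of Step 3 and $|S|\le N_I$ give
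\be\label{w}
|w_{ij}|\le\frac C{M_I},\qquad\sum_jw_{ij}^2\le\frac C{M_I},\qquad
\sum_j|w_{ij}|\le C\ell^2,\qquad\sum_i|w_{ij}|\le C\ell^2,\qquad\|(w_{ij})\|_{\rm op}\le C .
\ee
If the group of $i$ was formed in a cube of side $h$, then
\be\label{repro}
\Big|\sum_jw_{ij}f(x_j)-f(x_i)\Big|\le C\ell^2\|f\|_s(h^s+1/n).
\ee
Indeed, $|f(x_j)-B_j^T{\bf b}|\le\|f\|_sh^s$ on the group for some vector ${\bf b}$ with $|{\bf b}|\le C\|f\|_s$. The error for the polynomial part is $n^{-2}|B_i^T\hat H_S^{-1}{\bf b}|\le C|{\bf b}|/n$.

\head{(2) Linearization of $A_2$.} Define
$$\gamma_I(x)=\omega_I(x)^{-1}\int\psi_I(\tau)\phi(\tq_\tau(x),x)\,d\tau,$$
with $\gamma_I=\dot\phi_y(\tq_b)$ when $\omega_I=0$. This is a weighted average of $\dot\phi_y$ over the interval $\{\tq_\tau:\tau\in I^*\}$. Put $c_I=\gamma_I-\gamma_{I'}$, or $c_I=\gamma_I$ for a root. Then $|c_I|\le CR_I$, and (\ref{density}) gives
$$\hat\mu_i=\int\phi(\tq_\tau)\,d\tau+\sum_Ic_IT_{Ii}.$$
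By Taylor's theorem,
$$\mu=\int\phi(\tq_\tau)\,d\tau+\int\dot\phi_y(\tq_\tau)(q_\tau-\tq_\tau)\,d\tau+O\Big(\int D_\tau^2\,d\tau\Big).$$
In the middle integral, discard the levels $\bar\tau\le\lambda_0$, at a cost of $C\lambda_0^{1/2+2\eta}$. Then replace $\dot\phi_y(\tq_\tau)$ by $\gamma_I$ on each shortest band, at a cost of $C\lambda_0L^2$ per root. What remains is $\sum_{|I|=\lambda_0}\gamma_I\Delta_I$. This equals $\sum_Ic_I\Delta_I$, because $\Delta_I$ is additive in $I$. By (\ref{W2}),
\be\label{A2}
A_2=\sum_{\delta_i=0}\sum_Ic_I(x_i)\{T_{Ii}-\Delta_I(x_i)\}+o(\sqrt n).
\ee

\head{(3) The mean of $Z_{Ij}$.} Fix a family and write $\sigma=\sigma_I$. For $I=(a,b]$ and $j\notin\cP$, integration by parts gives
$$Z_{Ij}=b\tq_b-a\tq_a-\int_I\tq_\tau\,d\tau-K_{Ij},\qquad
K_{Ij}=(\tq_b-y_j-\sigma)_+-(\tq_a-y_j-\sigma)_+\in[0,\omega_I].$$
Introduce the excess check loss
$$\mathcal E_t=\int_t^1(\tq_t-q_v-\sigma)_+\,dv+\int_0^t(q_v+\sigma-\tq_t)_+\,dv .$$
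It satisfies $t\tq_t-\int_0^1(\tq_t-q_v-\sigma)_+dv=\int_0^t(q_v+\sigma)dv-\mathcal E_t$. Hence
$$E(Z_{Ij}|\cF)=\Delta_I+\lambda\sigma+\mathcal E_a-\mathcal E_b .$$
Put $K'_{Ij}=K_{Ij}1\{U_j\le b\}$ and $\varepsilon_{Ij}=E(K'_{Ij}|\cF)-K'_{Ij}$. Since $K_{Ij}-K'_{Ij}\ge0$ has conditional mean at most $\mathcal E_b$,
\be\label{Z}
E\big(|Z_{Ij}-\Delta_I(x_j)-\varepsilon_{Ij}|\ \big|\ \cF\big)\le\lambda\sigma+\mathcal E_a(x_j)+3\mathcal E_b(x_j).
\ee
Let $t_I$ denote either the left endpoint of every $I\in\cI$ or the right endpoint of every $I\in\cI$. We claim that
\be\label{excess}
\Pn\sum_{I\in\cI}R_I\mathcal E_{t_I}\le CLu\sigma+\text{a negligible term}.
\ee
Let $f_{t,v}=(\tq_t-q_v)_+$ for $v>t$, and $f_{t,v}=(q_v-\tq_t)_+$ for $v<t$. For $t\in[u,2u]$, monotonicity of $q$ and $\tq$ gives
\be\label{three}
\mathcal E_t\le2u\sigma+2\int_{u/2}^{3u}f_{t,v}\,dv+2\int_{3u}^{7/8}(\tq_{2v/3}-q_v-\sigma)_+\,dv .
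\ee
By (\ref{R}), the first term contributes at most $16Lu\sigma$ to (\ref{excess}).

Consider the second term. If $f_{t_I,v}>0$, then $\tq_{t_I}$ lies between $q_v$ and $\tq_v$, so $f_{t_I,v}\le D_v$. If also $R_I<f_{t_I,v}$ and $I$ is not a root, then $\{\tq_\tau:\tau\in(I')^*\}$ is an interval of length $R_I<D_v$ containing $\tq_{t_I}$. All such intervals lie in one interval of length $3D_v$, and they cover almost every point at most four times. Their lengths therefore sum to at most $12D_v$. Hence
$$\sum_{I\in\cI}R_If_{t_I,v}\le\sum_{I\in\cI}R_I\min(R_I,f_{t_I,v})+12D_v^2 ,$$
and this is immediate when $\cI$ consists of a root. The integral of $D_v^2$ is covered by (\ref{W2}). In the integral of the other term substitute $v=t_I\pm\epsilon$. For $1/n\le\epsilon\le2u$, apply Lemma A and (\ref{count}) to
$$z_I=\min(R_I,f_{t_I,t_I\pm\epsilon})\,1\{u/2\le t_I\pm\epsilon\le3u\}.$$
The integral over these $\epsilon$ is negligible, because $\int_{1/n}^{2u}d\epsilon/\epsilon\le\ell$. The values $\epsilon<1/n$ contribute at most $CL^2/n\le Cn^{-1/2-2\eta}$.

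For the third term of (\ref{three}) let $f=\tq_{2v/3}-q_v$, so that $\|f\|_s\le2L$. For $0<z\le2L$, apply Lemma 1(i) to all cubes of the largest side $h$ with $4Lh^s\le z$. This gives
$$\Pn1\{f>z\}\lesssim(L/z)^{d/s}/(nv)\lesssim(L/z)^{2-\kappa}/(nv).$$
Integrate over $z>\sigma$ and over $v$, and multiply by $8L$. The contribution is
$$\lesssim L^3\sigma^{\kappa-1}/n\lesssim u^{3\eta-3\kappa/4}n^{-1/2-\kappa/2},$$
which is negligible. This proves (\ref{excess}).

\head{(4) Truncation and smoothing bias.} Put $\nu_{Ii}=\sum_jw_{ij}\varepsilon_{Ij}$. Within a group, $\omega_I$ and $R_I$ vary by at most a factor of two. By (\ref{w}), given $\cF$, the summands of $\nu_{Ii}$ are independent, centered and bounded by $C\omega_I(x_i)/M_I$. Their variances sum to at most $Cu\,\omega_I(x_i)^2/M_I$. Bernstein's inequality gives
$$P(|\nu_{Ii}|>\rho_{Ii}/2\,|\,\cF)\le2e^{-c\ell^2}.$$
So, with probability tending to one, $|\nu_{Ii}|\le\rho_{Ii}/2$ for all $I$ and $i$.

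Let $\epsilon=\lambda/(4\ell^2)$. Integrating $\tq_{\tau-\epsilon}-e_I\le q_\tau\le\tq_{\tau+\epsilon}+e_I$ over $I$ and using (\ref{widths}), we get
\be\label{Delta}
|\Delta_I(x_i)|\le2\epsilon\,\omega_I+\int_Ie_I=\rho_{Ii}/2+\int_Ie_I .
\ee
Let $\Delta^\circ$ be $\Delta_I(x_i)$ truncated to $[-\rho_{Ii}/2,\rho_{Ii}/2]$. Then $|\Delta_I-\Delta^\circ|\le\int_Ie_I$ and $|\Delta^\circ+\nu_{Ii}|\le\rho_{Ii}$. Truncation is a contraction, so
$$|T_{Ii}-\Delta^\circ-\nu_{Ii}|\le\min\Big\{2\rho_{Ii},\ \Big|\sum_jw_{ij}Z_{Ij}-\Delta^\circ-\nu_{Ii}\Big|\Big\}.$$
Let $h_{Ii}$ be the side of the cube in which $i$ was grouped, with $h_{Ii}=\infty$ if $i$ is ungrouped. Using (\ref{repro}) and $\|\Delta_I\|_s\le2\lambda L$, we obtain
\begin{align}
|T_{Ii}-\Delta_I(x_i)-\nu_{Ii}|\le{}&2\int_Ie_I+C\ell^2\lambda\{\min(\omega_I,Lh_{Ii}^s)+L/n\}\nonumber\\
&+\sum_j|w_{ij}|\,|Z_{Ij}-\Delta_I(x_j)-\varepsilon_{Ij}|.\label{T}
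\end{align}
For an ungrouped nonrespondent, $T_{Ii}=\nu_{Ii}=0$ and (\ref{T}) follows from (\ref{Delta}).

Multiply (\ref{T}) by $R_I(x_i)/n$ and sum over the nonrespondents and over $I\in\cI$. The first term is negligible by (\ref{W2}).

For the second term put $z_{Ii}=\min(\omega_I,Lh_{Ii}^s)1\{i\notin\cP,\ \omega_I>1/n\}$. If $z_{Ii}>5Lh^s$, then $h_{Ii}>h$, and also $uh^{s/\eta}\le C\lambda$ by (\ref{R}). There are $O(\ell^2)$ strata. After a cube of side $h$ has been visited, fewer than $N_I\lesssim u/\lambda^2$ units of each stratum remain ungrouped in it. Hence Lemma A applies with $\epsilon=\lambda$. The rest of the second term is $\lesssim uL^2/n$. So the second term is negligible.

For the third term, replace $R_I(x_i)$ by $2R_I(x_j)$ and use $\sum_i|w_{ij}|\le C\ell^2$, (\ref{Z}) and (\ref{excess}). Up to a negligible quantity, its conditional mean is at most
$$C\ell^2Lu\sigma\le C\ell^{-2}u^\eta n^{-1/2}.$$
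These bounds sum over all families to $O(\ell^{-1}n^{-1/2})$. Markov's inequality and (\ref{A2}) now give
\be\label{Xi}
\frac{A_2}{\sqrt n}=\sum_I\Xi_I+o_p(1),\qquad
\Xi_I=\frac1{\sqrt n}\sum_{j\notin\cP}\Lambda_{Ij}\varepsilon_{Ij},\qquad
\Lambda_{Ij}=\sum_i(1-\delta_i)c_I(x_i)w_{ij}.
\ee

\head{(5) A variance bound.} For $I\in\cI$ we have $0\le K'_{Ij}\le\omega_I(x_j)1\{U_j\le2u\}$. Use in turn the Cauchy--Schwarz inequality, the operator norm bound in (\ref{w}) together with the stratification, and (\ref{R}):
\begin{align}
E\Big\{\Big(\sum_{I\in\cI}\Xi_I\Big)^2\Big|\,\cF\Big\}
&\le\frac{2u}n\sum_j\Big\{\sum_I|\Lambda_{Ij}|\,\omega_I(x_j)\Big\}^2
\le\frac{CuL}n\sum_I\sum_j\Lambda_{Ij}^2\,\omega_I(x_j)\nonumber\\
&\le CuL\,\Pn\sum_Ic_I^2\omega_I\le CuL^4(\lambda/u)^{2\eta}\le C(u\lambda)^{2\eta}.\label{var}
\end{align}
By Minkowski's inequality, for any $\lambda_1>0$ the sum $\sum_{|I|<\lambda_1}\Xi_I$ has conditional $L^2$ norm at most $C\lambda_1^\eta$. It remains to identify the limit for each fixed band.

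\head{(6) The limit of $A_2$.} Fix $I$. In this step constants may depend on $I$. A superscript $0$ denotes a quantity computed with $q$ in place of $\tq$ and with $\sigma=0$. Put $\vartheta=(1-p)/p$ and $D^*=\sup_{u/2\le\tau\le3u}D_\tau$. By (\ref{local}), $\int D_\tau^2d\tau\ge c(D^*)^{2+1/\eta}$. Hence $\Pn(D^*)^2\to0$.

Both $|\omega_I-\omega_I^0|$ and $|\omega_I\gamma_I-\omega_I^0\gamma_I^0|$ are at most $CD^*$, so $\omega_I|\gamma_I-\gamma_I^0|\le CD^*$. When $I$ is not a root, the same holds for $I'$, and $\omega_I\le2\omega_{I'}$. Therefore
\be\label{cont}
\omega_I|c_I-c_I^0|\le CD^*,\qquad|\varepsilon_{Ij}-\varepsilon_{Ij}^0|\le4\{D^*(x_j)+\sigma\}.
\ee
We next show that
\be\label{odds}
\frac1n\sum_{j\notin\cP}\omega_I(x_j)^2\{\Lambda_{Ij}-\delta_j\vartheta(x_j)c_I^0(x_j)\}^2\to_p0 .
\ee
All but $\lesssim1$ of the ungrouped units outside $\cP$ have $\omega_I\le1/n$, so ungrouped units can be ignored. By (\ref{w}), the stratification and (\ref{cont}), we may replace $c_I$ by $c_I^0$ in $\Lambda_{Ij}$. Write
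$$1-\delta_i=\delta_i\vartheta(x_i)/(1-1/\ell)+\zeta_i,\qquad\zeta_i=1-\delta_i/p_i'.$$
For a group $S$ let ${\bf v}=\sum_{i\in S}\zeta_ic_I^0(x_i)B_i$. The part of $(\Lambda_{Ij})_{j\in S}$ due to the $\zeta_i$ has squared norm at most ${\bf v}^T\hat H_S^{-1}{\bf v}\le C{\bf v}^TH_S^{-1}{\bf v}$. The last expression has mean at most $C$ given $\cF_0$. There are at most $2n/N_I=o(n)$ groups, so this part can be ignored.

Up to a factor tending to one, the other part is $\delta_j\sum_iw_{ji}f(x_i)$ with the bounded function $f=\vartheta c_I^0$. All but $\lesssim\sqrt n$ of the grouped units were grouped in cubes of side at most $n^{-1/(2d)}$. So for any $f\in C^\infty([0,1]^d)$, (\ref{w}) and (\ref{repro}) give
$$\frac1n\sum_{j\text{ grouped}}\Big\{\sum_iw_{ji}f(x_i)-f(x_j)\Big\}^2\to0 .$$
Smooth functions are dense in $L^2(P_X)$. The operator norm bound and the law of large numbers extend this convergence, in probability, to $f=\vartheta c_I^0$. This proves (\ref{odds}).

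Computing conditional variances from (\ref{cont}) and (\ref{odds}), we find
\be\label{fixed}
\Xi_I=\frac1{\sqrt n}\sum_{j=1}^n\delta_j\vartheta(x_j)c_I^0(x_j)\varepsilon^0_{Ij}+o_p(1).
\ee
The terms $j\in\cP$ added here have total variance $O(1/\ell)$.

Now $\varepsilon^0_{Ij}$ is $y_j$ truncated to $[q_a,q_b]$ and centered given $x_j$. This description also holds for bands above $1/2$, and it is additive in $I$. Hence, for dyadic $\lambda_1\le1/4$, the sum $\sum_{|I|\ge\lambda_1}c_I^0\varepsilon_{Ij}^0$ is the conditionally centered version of
$$\int_{1/2}^{U_j}\ \sum_{|I|=\lambda_1}\gamma_I^0\,1_I(\tau)\,d_\tau q_\tau .$$
As $\lambda_1\to0$, this integral tends to $\int_{1/2}^{U_j}\dot\phi_y(q_\tau)\,d_\tau q_\tau=\phi(y_j,x_j)-\phi(q_{1/2},x_j)$. It is bounded by $C\bar U_j^{-1/2+2\eta}$, which is square integrable, so the convergence holds in $L^2$. Combine (\ref{Xi}), (\ref{var}) and (\ref{fixed}), letting first $n\to\infty$ and then $\lambda_1\to0$. We obtain
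\be\label{A2final}
A_2=\sum_{j=1}^n\delta_j\vartheta(x_j)\{\phi(y_j,x_j)-\mu(x_j)\}+o_p(\sqrt n).
\ee

\head{(7) The term $A_3$.} This step uses only that $\phi$ is measurable, continuous in $y$, and bounded by $C(1+y^2)$. We first show that
\be\label{L2}
\frac1n\sum_{\delta_i=0}\int_0^1\{\phi(\hat q_i(v),x_i)-\phi(q_v(x_i),x_i)\}^2dv\to_p0 .
\ee
Since $1/2\le\hat f_i\le3/2$, the integrand is at most $C\bar v^{-1+4\eta}$. So it suffices to treat $v$ in a compact subinterval of $(0,1)$. There the quantiles are bounded. Also $|\hat F_i^{-1}(v)-v|\le6/\ell$, so (\ref{class}) and (\ref{W2}) show that the average of $|\hat q_i(v)-q_v(x_i)|$ tends to zero. Let $\varpi(x,t)$ be the modulus of continuity of $\phi(\cdot,x)$ on the relevant bounded interval. Then $\Pn\varpi(\cdot,t)^2\to_pE\varpi(X,t)^2$, and the limit tends to zero with $t$. This proves (\ref{L2}).

Next consider a cell with $m\ge2$ nonrespondents and functions $f_i\in L^2(0,1)$. Let $\bar f_i$ be the projection of $f_i-\int f_i$ on functions that are constant on the $m$ subintervals. For $i\ne j$ the covariance of $f_i(U_i^*)$ and $f_j(U_j^*)$ is $-(m-1)^{-1}\int\bar f_i\bar f_j$. Since $\int(\sum_i\bar f_i)^2\ge0$,
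\be\label{lhs}
Var\Big\{\sum_if_i(U_i^*)\Big\}\le2\sum_i\int f_i^2 .
\ee
This also holds for $m=1$, and it adds over cells.

Given $t>0$, choose a continuous function $\phi_1(v,x)$ on $[0,1]^{1+d}$ within $t$ of $\phi(q_v(x),x)$ in $L^2(dv\times P_X)$. Let $x_i^c$ be the center of the cell of $i$. Apply (\ref{lhs}), conditionally on the data and $\cP$, to $f_i(v)=\phi(\hat q_i(v),x_i)-\phi_1(v,x_i^c)$. By (\ref{L2}), the resulting variance is at most $n\{Ct^2+o_p(1)\}$. Within a cell, $\sum_i\phi_1(U_i^*,x_i^c)$ does not depend on the random order. It is a sum of $m$ independent terms, one for each subinterval, so its variance is $o(m)$ as $m\to\infty$, uniformly over cells. There are $O(\ell^d)$ cells, so these variances sum to $o(n)$. As $A_3$ has conditional mean zero and $t$ is arbitrary, $A_3=o_p(\sqrt n)$.

\medskip
Substituting this and (\ref{A2final}) in (\ref{split}) proves (\ref{linear}). For the last assertion of the lemma, note that all bounds in steps (1)--(5), including the probabilities of the exceptional events, depend only on $(d,k,p_0,C_0)$. So $A_2/\sqrt n$ is uniformly tight by (\ref{Xi}) and (\ref{var}). The term $A_1$ has mean $nE\phi(Y,X)$ and variance at most $Cn$. The conditional variance of $A_3$ is at most $Cn$ by (\ref{lhs}). \hfill$\Box$

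\subsection*{C: Proof of Theorem 1}
\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}
Let $\phi$ be as in step (7) of part B. Then $A_3=o_p(\sqrt n)$, and $A_2=o_p(n)$ by (\ref{L2}). Hence
$$n^{-1}\sum_i\phi(y_i^*,x_i)\to_pE\phi(Y,X).$$
By condition 2, this applies to the supremum and the infimum of each coordinate of $g$ and $\dot g_\theta$ over any closed ball in $\Theta$. Cover $\Theta$ by finitely many small balls and use dominated convergence. It follows that $G_n$ and its derivative converge in probability, uniformly on $\Theta$, to $G$ and its continuous derivative.

Let $\hat\theta$ minimize $G_n^T\hat WG_n$, where $\hat W$ is symmetric and tends in probability to a positive definite $W$. Uniform convergence and condition 2(a) give $\hat\theta\to_p\theta_0$. With probability tending to one $\hat\theta$ is interior, and its first order condition reads
$$\{\Gamma+o_p(1)\}^T\hat W\big[G_n(\theta_0)+\{\Gamma+o_p(1)\}(\hat\theta-\theta_0)\big]=0 .$$
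Lemma 2 gives $\sqrt nG_n(\theta_0)=n^{-1/2}\sum_i\xi_i+o_p(1)$. Therefore
\be\label{gmm}
\sqrt n(\hat\theta-\theta_0)=-(\Gamma^TW\Gamma)^{-1}\Gamma^TW\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1).
\ee
Take $\hat W={\bf I}$ and apply the central limit theorem. \hfill$\Box$

\subsection*{D: Proofs of Lemma 3, Theorem 2 and Corollary 1}
By condition 1(b), $E(Y^4|X)$ is bounded, and hence so is $E(|\xi_i|^2|x_i)$. Cells with fewer than $\sqrt n$ units contain $O(\ell^d\sqrt n)$ units in total, so they contribute $o_p(1)$ to $\Pn|\xi|^2$. We restrict all averages below to the other cells. By Hoeffding's inequality, with probability tending to one $\hat p_i\ge p_0/2$ in all of them.

On that event, averaging over a cell and averaging over its respondents are operators of bounded norm on $L^2(\Pn)$. By condition 2(c) and Theorem 1, replacing $\hat\theta_n$ by $\theta_0$ changes $\hat\xi$ by $o_p(1)$ in $L^2(\Pn)$. We make this replacement. The cells shrink, so both operators asymptotically reproduce continuous functions of $x$. By density they also reproduce $p$ and $\mu_g$ in $L^2(\Pn)$, in probability. The sampling errors of the cell averages have squared norm $O_p(\ell^d/n)$. Hence
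$$\Pn(\hat p-p)^2+\Pn|\bar g-\mu_g|^2\to_p0 .$$
Finally,
$$|\hat\xi_i-\xi_i|\le C|\bar g_i-\mu_g(x_i)|+C\,|\hat p_i-p(x_i)|\,|g(y_i,x_i;\theta_0)-\mu_g(x_i)| .$$
The last factor has a bounded second moment given all covariates and response indicators. So $\Pn|\hat\xi-\xi|^2\to_p0$, and Lemma 3 follows from the law of large numbers.

Theorem 2 is the case $\hat W=\hat V_G^{-1}$ of part C. Part C also gives $\hat\Gamma\to_p\Gamma$, so Corollary 1 follows from Slutsky's lemma. \hfill$\Box$

\subsection*{E: Proof of Proposition 1}
Fix a nonzero smooth function $\varphi$, supported inside $(0,1)^d$, with $|\varphi|\le1/2$ and $\int\varphi=0$. Let $h=1/\lceil(Ln)^{2/(2s+d)}\rceil$, and divide $[0,1]^d$ into cubes of side $h$ with lower corners $hj$. For signs $e=(e_j)$ put $\varphi_e(x)=\sum_je_j\varphi(x/h-j)$. Let $t=c_0Lh^s$, where $c_0=c_0(s,d)\le1$ is small enough that $\|t\varphi_e\|_{C^s}\le L$ for all $e$.

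Define $P_{e,\pm}$ as follows. The pair $(X,\delta)$ has density $1/2$ on $\{\delta=1\}$ and $(1\pm\varphi_e)/2$ on $\{\delta=0\}$, and $m=t\varphi_e$. For large $n$ these laws belong to $\mathcal M(s,L)$. Under them $EY=\pm(t/2)\int\varphi^2$.

Let $\bar P_\pm$ be the law of the observed sample when the signs are independent and uniform. The array $(x_i,\delta_i)_{i\le n}$ has the same law under $\bar P_+$ and $\bar P_-$. Given this array, the observed responses in different cubes are independent. In cube $j$ let ${\bf m}$ be the vector of values $t\varphi(x_i/h-j)$ at the respondents. For some weight $\pi$, the responses in that cube have law
$$\pi N({\bf m},{\bf I})+(1-\pi)N(-{\bf m},{\bf I})$$
under $\bar P_+$, and the same law with the weights exchanged under $\bar P_-$. If the cube has no nonrespondent, then $\pi=1/2$. So the two laws agree unless the cube contains at least two units. In that case, by convexity, their Kullback--Leibler divergence is at most $2|{\bf m}|^2$, which is at most $t^2/2$ times the number of units in the cube.

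Every cube has probability $h^d$, so the expected number of units sharing a cube with another unit is at most $n^2h^d$. Hence the divergence between $\bar P_+$ and $\bar P_-$ is at most $t^2n^2h^d/2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The sign of any estimator therefore fails to match that of $EY$ with probability at least $1/4$ under some $P_{e,\pm}$. On that event the error is at least $(t/2)\int\varphi^2\ge cL^{d/(2s+d)}n^{-2s/(2s+d)}$. \hfill$\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

Berg, E. and Yu, C. (2019). Semiparametric quantile regression imputation for a complex survey with application to the Conservation Effects Assessment Project. \textit{Survey Methodology} 45.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \textit{Ann. Statist.} 31.

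Chauvet, G., Deville, J.-C. and Haziza, D. (2011). On balanced random imputation in surveys. \textit{Biometrika} 98.

Chen, S. and Yu, C. (2014). Generalized method of moments estimator based on semiparametric quantile regression imputation. arXiv:1404.3239.

Chen, S. and Yu, C. (2016). Parameter estimation through semiparametric quantile regression imputation. \textit{Electron. J. Statist.} 10, 3621--3647.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \textit{Ann. Statist.} 36.

Chetverikov, D., Liu, Y. and Tsyvinski, A. (2022). Weighted-average quantile regression. arXiv:2203.03032.

D\"umbgen, L. and Johns, R. B. (2004). Confidence bands for isotonic median curves using sign tests. \textit{J. Comput. Graph. Statist.} 13.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \textit{J. Comput. System Sci.} 68.

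Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \textit{Ann. Statist.} 49.

Kalton, G. and Kish, L. (1984). Some efficient random imputation methods. \textit{Comm. Statist. Theory Methods} 13, 1919--1939.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McKay, M. D., Beckman, R. J. and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \textit{Technometrics} 21.

Olma, T. (2021). Nonparametric estimation of truncated conditional expectation functions. arXiv:2109.06150.

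Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textit{J. Amer. Statist. Assoc.} 89.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \textit{Electron. J. Statist.} 3.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} 12.

Wang, D. and Chen, S. X. (2009). Empirical likelihood for estimating equations with missing values. \textit{Ann. Statist.} 37, 490--517.
\par}

\end{document}
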